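\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\title{A Stochastic Maximum Principle in Standard Form for Optimal Liquidation with Control-dependent Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We consider a seller who trades until her inventory is exhausted or a fixed horizon is reached. For unrestricted non-negative rates and $C^1$ data with standard growth bounds, we prove that every optimal control maximizes the ordinary Hamiltonian, with an explicit adjoint process. This removes the hypothesis of Cesari and Zheng that two limits exist, which we show can fail, and it sharpens their inequality. The market may be a jump diffusion whose drift depends on the selling rate. For an arbitrary closed set of rates containing zero, assuming more regular data and an integrable maximal rate, we prove the same maximum condition together with a two-sided transversality condition. For concave payoffs without price impact we give a sufficient condition, which is also necessary when waiting is not costly.

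\section{Introduction}

The stochastic maximum principle (SMP) describes an optimal control by three statements: an adjoint equation, a terminal value for that equation, and the maximization of a Hamiltonian. See Yong and Zhou~\cite{YZ} for diffusions and Tang and Li~\cite{TL} for jump diffusions with a fixed horizon. When a deterministic problem ends at an exit time, only the terminal value has to change. Under suitable conditions it is determined by requiring the maximized Hamiltonian to vanish, see for example Cannarsa et al.~\cite{CMN}.

In this paper we ask how much of this survives in a stochastic liquidation problem that ends when the inventory first reaches zero, or at a fixed time $T$ if that is earlier. The inventory carries no noise of its own, and it may reach zero with vanishing speed. The terminal time is therefore in general not differentiable with respect to the control.

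Several neighbouring problems are understood. Graewe et al.~\cite{GHS} and Fu et al.~\cite{FHH} solve deterministic linear-quadratic games with absorption. They use the usual adjoint equation on the endogenous time interval and look for its unknown terminal value; \cite{GHS} leaves the stochastic case for future work. With a fixed horizon, Bender and Dokuchaev~\cite{BD} obtain a martingale Lagrange multiplier for a linear payoff with bounded rates and a volume constraint. Bank~\cite{Bank} and Chiarolla et al.~\cite{CFR} give first order conditions for singular control with a fuel constraint and a convex or concave criterion. Ankirchner et al.~\cite{AJK} treat homogeneous costs with forced liquidation, and Seierstad~\cite{Sei} treats almost sure end constraints. In Yang~\cite{Yang} and Shi and Yang~\cite{SY} the terminal time depends on the control through an expectation, and so is not random.

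The closest work is that of Cesari and Zheng~\cite{CZ}, see also \cite{Ces}. They consider our problem with an uncontrolled diffusion as the market. They keep the fixed-horizon terminal value of the adjoint process and add a correction term to the Hamiltonian inequality. This term contains two limits along perturbed terminal times, whose existence is a hypothesis of their theorem. As noted in \cite{FHH}, that result rests on assumptions that are hard to verify. Among the open questions in \cite{CZ} are the existence of the limits, a sufficient SMP, and controlled jump diffusions.

Our main result, Theorem~\ref{thm:main}, shows that for rates in $[0,\infty)$ and $C^1$ data neither the limits nor the correction term are needed. Every optimal control maximizes the ordinary Hamiltonian, with an adjoint process given by a closed formula. We allow random coefficients, jumps, and price impact through the drift. In the setting of \cite{CZ} we recover their inequality whenever their limits exist (Proposition~\ref{prop:compare}). Examples show that the limits can fail to exist, and that our condition rejects non-optimal controls that theirs accepts.

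Theorem~\ref{thm:trans} covers any closed set of rates containing zero, for more regular data and an optimal control with integrable maximal rate. It confines the terminal value of the adjoint process to an explicit interval. If waiting is never rewarded, it determines that value on the event of early liquidation. We show that the deterministic rule of a vanishing Hamiltonian is false in general, and that the extra regularity cannot simply be dropped for bounded rates. Theorem~\ref{thm:suff} is a sufficient SMP for concave payoffs without price impact.

The proofs never differentiate the terminal time. For Theorem~\ref{thm:main} we follow a spike variation by a rescaling of all later sales, which leaves the terminal time unchanged. Rescaling is familiar from homogeneous problems such as \cite{AJK}, and we use it here without homogeneity. For Theorem~\ref{thm:trans} we repair the inventory error near the terminal time, compute the cost of the repair, and apply a separation argument. This combines diffuse variations, as in Li and Yong~\cite{LY}, with exact penalization, as in Clarke~\cite{Cl}.

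Section~\ref{sec:model} gives the model and the results, Section~\ref{sec:ex} the examples, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:concl} lists what remains open.

\section{Model setup}\label{sec:model}

Let $(\F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure with $\sigma$-finite intensity $\nu(de)dt$ on a Euclidean space. Either may be absent. Write $\E_t=\E[\,\cdot\,|\F_t]$ and $\mathbb H=\R^d\times L^2(\nu)$. For a predictable $\mathbb H$-valued $\phi$, let $\int\phi\,dB$ be the sum of the integrals of its two components against $W$ and the compensated Poisson measure. We use two standard facts. Martingales in this filtration do not jump at predictable times. A backward equation with a Lipschitz driver and square integrable data has a unique solution $(P,R)$ with $\E[\sup_t|P_t|^2+\int\|R_t\|^2dt]<\infty$, see \cite{TL}.

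Fix $T,q_0>0$ and a closed set $U\subset[0,\infty)$ with $0\in U\ne\{0\}$. A selling rate $\pi$ is \emph{admissible} if it is progressively measurable, $U$-valued, square integrable, and $\int_0^T\pi_t\,dt\le q_0$. The state $S^\pi=(X^\pi,Q^\pi)$ takes values in $\mathcal O=\R^n\times[0,q_0]$ and satisfies
\[
Q^\pi_t=q_0-\int_0^t\pi_r\,dr,\qquad dX^\pi_t=\mu(t,\pi_t,S^\pi_t)\,dt+\sigma(t,S^\pi_{t-})\,dB_t,\quad X_0^\pi=x_0 .
\]
Trading ends at $\tau^\pi=T\wedge\inf\{t:Q^\pi_t=0\}$. For a stopping time $\rho\le T$ put
\[
\Pi(\pi,\rho)=g(\rho,S^\pi_\rho)+\int_0^\rho f(t,\pi_t,S^\pi_t)\,dt,\qquad J(\pi,\rho)=\E[\Pi(\pi,\rho)].
\]
We omit $\rho$ when $\rho=\tau^\pi$. The problem is to maximize $J(\pi)$. The coefficients may depend on $\omega$, so the case $n=0$ is liquidation without price impact in a general market.

\begin{assumption}\label{ass:1}
The functions $\mu$ and $f$ are progressively measurable, $\sigma$ is $\mathbb H^n$-valued and predictable, and $g$ is adapted and right-continuous in $t$. All are $C^1$ in $(u,s)$, where $u$ ranges over the convex hull of $U$ and $s=(x,q)\in\mathcal O$. There are a constant $K$ and a random variable $\Xi\ge1$ in $L^2$ such that, with $L=L(x)=\Xi+K|x|$,
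\begin{align*}
|\partial_s\mu|+\|\partial_s\sigma\|&\le K, & |\mu(t,0,s)|+|\partial_u\mu|+\|\sigma\|+|\partial_sg|&\le L,\\
|\partial_uf|+|\partial_sf|&\le L+Ku, & |f(t,0,s)|+|g|&\le L^2.
\end{align*}
\end{assumption}

Define the Hamiltonian by
\[
\Ham(t,u,s,p,r,y)=f(t,u,s)+p\cdot\mu(t,u,s)+\langle r,\sigma(t,s)\rangle-uy .
\]
Let $c$ be an admissible control with state $S=(X,Q)$ and terminal time $\tau$. Put
\[
c^*=\operatorname*{ess\,sup}_{0\le t\le T}c_t,\qquad \tau_\delta=T\wedge\inf\{t:Q_t\le\delta\}\quad(0<\delta<q_0).
\]
Note that $\partial_s\Ham$ does not depend on $y$. Let $(P,R)$ solve on $[0,\tau]$
\[
-dP_t=\partial_x\Ham(t,c_t,S_t,P_t,R_t,0)\,dt-R_t\,dB_t,\qquad P_\tau=\partial_xg(\tau,S_\tau),
\]
and write
\[
\Ham_t(u,y)=\Ham(t,u,S_t,P_t,R_t,y),\qquad \lambda_t=\partial_q\Ham(t,c_t,S_t,P_t,R_t,0).
\]
An \emph{adjoint process} for $c$ is a c\`adl\`ag process $Y$ on $[0,\tau]$, with $Y_\tau$ integrable, such that
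\begin{gather}
Y_t=\E_t\Big[Y_\tau+\int_t^\tau\lambda_r\,dr\Big],\qquad Y_\tau=\partial_qg(\tau,S_\tau)\ \text{ on }\{Q_\tau>0\},\label{eq:adj}\\
\Ham_t(c_t,Y_t)=\max_{u\in U}\Ham_t(u,Y_t)\quad\text{for a.e. $(t,\omega)$ with }t<\tau.\label{eq:max}
\end{gather}
We denote by $Y^0$ the solution of \eqref{eq:adj} with $Y^0_\tau=\partial_qg(\tau,S_\tau)$ on all of $\Omega$. This is the process used in \cite{CZ}, and it need not satisfy \eqref{eq:max}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold, let $U=[0,\infty)$, and let $c$ be optimal. On $\{Q_t>0\}$ define $Y$ as the c\`adl\`ag version of
\begin{equation}\label{eq:Y}
Y_t=\frac1{Q_t}\,\E_t\Big[Q_\tau\,\partial_qg(\tau,S_\tau)+\int_t^\tau\big(c_r\,\partial_u\Ham_r(c_r,0)+Q_r\lambda_r\big)dr\Big].
\end{equation}
Then \eqref{eq:max} holds, and for every $\delta\in(0,q_0)$ the process $Y+\int_0^\cdot\lambda_r\,dr$ stopped at $\tau_\delta$ is a martingale. If also $\E[c^*]<\infty$, then $Y$ extends to an adjoint process for $c$, and there is no other.

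The same conclusions hold if $c$ is right-continuous and optimal among right-continuous controls.
\end{theorem}

\begin{remark}
The model of \cite{CZ} is the case $n=0$, $U=[0,\infty)$, with their uncontrolled diffusion absorbed into $\omega$. Their Assumption~2.1 implies Assumption~\ref{ass:1} provided $\E[\sup_t|g(t,0)|]<\infty$. This proviso holds under polynomial growth, and in Theorem~\ref{thm:main} it serves only to make the objective finite. Their Theorem~2.2 requires in addition that $c$ be right-continuous, that $\E[(c^*)^2]<\infty$, and that the two limits exist.
\end{remark}

To compare the conclusions, fix $t$ and $\bar c\ge0$, and put $\gamma_\theta=\int_t^{(t+\theta)\wedge\tau}(\bar c-c_r)dr$. The variation $c^\theta$ of \cite{CZ} equals $\bar c$ on $[t,(t+\theta)\wedge\tau)$, equals $c$ at the other times before $\tau$, and equals $-\gamma_\theta/\theta$ from $\tau$ on. It is stopped when its inventory vanishes. Their inequality is
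\begin{equation}\label{eq:CZ}
\Ham_t(\bar c,Y^0_t)-\Ham_t(c_t,Y^0_t)+\mathcal G(t,\bar c)\le0,
\end{equation}
where $\mathcal G$ contains the two limits. When $g=0$,
\begin{equation}\label{eq:G}
\mathcal G(t,\bar c)=-\lim_{\theta\downarrow0}\frac1\theta\,\E_t\Big[\int_{\tau^{c^\theta}}^{\tau}f\,dr\Big],
\end{equation}
with $f$ evaluated along whichever of $c$ and $c^\theta$ is still running. Their proof identifies the left side of \eqref{eq:CZ} with the limit of $\theta^{-1}\E_t[\Pi(c^\theta)-\Pi(c)]$. (We read their conditional expectations as given $\F_t$.) The next result therefore contains \eqref{eq:CZ}.

\begin{proposition}\label{prop:compare}
Let Assumption~\ref{ass:1} hold with $n=0$, $U=[0,\infty)$ and $f$ continuous in $(t,u,q)$. Let $c$ be right-continuous and optimal among right-continuous controls, with $\E[(c^*)^2]<\infty$, and let $Y$ be given by \eqref{eq:Y}. Then for all $t$ and $\bar c\ge0$, along any sequence $\theta\downarrow0$,
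\[
\limsup\frac1\theta\,\E_t[\Pi(c^\theta)-\Pi(c)]\le\Ham_t(\bar c,Y_t)-\Ham_t(c_t,Y_t)\le0\quad\text{a.s. on }\{t<\tau\}.
\]
\end{proposition}

For general $U$ the rate cannot be rescaled, and we need more regularity.

\begin{assumption}\label{ass:2}
The functions $\mu,f,\partial_u\mu,\partial_uf$ and $\partial_xg(t,x,0)$ are continuous in $(t,u,s)$. There is a progressively measurable $a(t,s)$, continuous in $(t,s)$, with $|a|\le KL^2$, such that for every admissible $\pi$ the following process is a martingale:
\[
g(t,X^\pi_t,0)-\int_0^t\big[a(r,S^\pi_r)+\partial_xg(r,X^\pi_r,0)\cdot\mu(r,\pi_r,S^\pi_r)\big]dr .
\]
\end{assumption}

If $g(t,x,0)=0$ we may take $a=0$. More generally, It\^o's formula provides $a$ when $\sigma$ is continuous in $(t,s)$ and $g(t,x,0)$ is a deterministic $C^{1,2}$ function with bounded Hessian and a time derivative of quadratic growth. The total rate of gain from continuing to trade is
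\[
k(t,u,s)=f(t,u,s)+\partial_xg(t,x,0)\cdot\mu(t,u,s)+a(t,s).
\]
On $\{Q_\tau=0\}$ write $k_\tau(u)=k(\tau,u,S_\tau)$ and define
\[
\beta=\sup_{u\in U\setminus\{0\}}\frac{k_\tau(u)}u,\qquad \bar\beta=\sup_{u\in U\setminus\{0\}}\frac{k_\tau(u)-k_\tau(0)}u .
\]
We say that \emph{waiting is never rewarded} if $k(t,0,(x,0))\le0$ for all $t,x,\omega$.

\begin{theorem}\label{thm:trans}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $c$ be optimal with $\E[c^*]<\infty$. Then $c$ has an adjoint process $Y$ such that
\begin{align*}
k_\tau(0)\le0\quad\text{and}\quad\beta\le Y_\tau&\le\bar\beta&&\text{on }\{\tau<T\},\\
\partial_qg(T,S_T)\le Y_\tau&\le\bar\beta&&\text{on }\{\tau=T,\ Q_T=0\}.
\end{align*}
If waiting is never rewarded, $Y$ can be chosen so that in addition $Y_\tau=\beta$ on the first event and $Y_\tau\le\max\{\beta,\partial_qg(T,S_T)\}$ on the second.
\end{theorem}

\begin{remark}
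For bounded $U$ the condition on $c^*$ is automatic. In that case, on $\{\tau<T\}$, the identity $Y_\tau=\beta$ implies the deterministic transversality condition
\begin{equation}\label{eq:zero}
\max_{u\in U}\{k_\tau(u)-uY_\tau\}=0 .
\end{equation}
For $U=[0,\infty)$, uniqueness shows that Theorem~\ref{thm:trans} describes the terminal value of \eqref{eq:Y}.
\end{remark}

Even for concave data, $J$ need not be concave, because $\tau^\pi$ depends on $\pi$. A sufficient condition must therefore also test the terminal time.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass:1} hold with $n=0$ and $U$ an interval. Suppose $f(t,\cdot,\cdot)$ and $g(T,\cdot)$ are concave. An admissible $c$ is optimal if $\lambda$ can be extended to an integrable progressively measurable process on $[0,T]$, and an integrable $Y_T$ can be chosen, so that $Y_t=\E_t[Y_T+\int_t^T\lambda_r\,dr]$ has the following properties.
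\begin{enumerate}
\item[(i)] Condition \eqref{eq:max} holds.
\item[(ii)] $Y_T\ge\partial_qg(T,Q_T)$, with equality on $\{Q_T>0\}$.
\item[(iii)] The process $\mathcal K_t=\sup_{u\in U,\,0\le q\le q_0}\{f(t,u,q)-uY_t-q\lambda_t\}$ is integrable, and $\tau$ maximizes $\E[V_\rho]$ over stopping times $\rho\le T$, where
\[
V_t=g(t,0)+\int_0^t\mathcal K_r\,dr+\one_{t=T}\max_{0\le q\le q_0}\{g(T,q)-g(T,0)-qY_T\}.
\]
\end{enumerate}
If $V^0_t=g(t,0)+\int_0^tf(r,0,0)\,dr$ is a submartingale, these conditions are also necessary.
\end{theorem}

Condition (iii) cannot be omitted. For $U=[0,\infty)$, $f=-1-u^2/2$ and $g=0$, the control $c=0$ satisfies (i) and (ii) with $Y=0$. Selling at rate $\sqrt2$ is better if $\sqrt2\,q_0<T$.

\section{Examples}\label{sec:ex}

The first two examples satisfy Assumption~2.1 of \cite{CZ}.

\begin{example}[The limits need not exist]\label{ex:limit}
Let $U=[0,\infty)$, $T=1$, $q_0=1/3$, $X_t=(1-t)^2$, $g=0$ and
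\[
f=\phi(t)-(u-x)^2,\qquad \phi(t)=(1-t)^2\big(2+\sin\log(1-t)\big),\quad\phi(1)=0.
\]
The function $\phi$ is $C^1$ and is positive on $[0,1)$. Hence $J(\pi)\le\int_0^1\phi$, and the unique optimal control is $c=X$, with $Q_t=(1-t)^3/3$. Fix $t<1$ and $\bar c>c_t$. For small $\theta$ the variation $c^\theta$ ends at time $1-z$, where $z^3/3=\gamma_\theta$. The quotient in \eqref{eq:G} is
\[
\frac1\theta\int_{1-z}^1\phi(r)\,dr=\frac{\gamma_\theta}\theta\Big[2+\frac3{10}\big(3\sin\log z-\cos\log z\big)\Big].
\]
Since $\gamma_\theta/\theta\to\bar c-c_t>0$, it has no limit, finite or infinite. So the theorem of \cite{CZ} does not apply. Theorem~\ref{thm:main} applies and gives $Y=0$.
\end{example}

\begin{example}[The new condition is sharper]
Let $U=[0,\infty)$, $f=u-u^2/2$, $g=0$ and $q_0<T$, so that $Y^0=0$. Take any deterministic continuous $c$ with $\int_0^Tc=q_0$ and $0<c_T/2\le c_t\le1$. There are infinitely many such controls.

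For $\bar c\le c_t$ we have $\mathcal G=0$, and \eqref{eq:CZ} holds because $f$ increases on $[0,1]$. For $\bar c>c_t$ we have $\mathcal G=-(\bar c-c_t)f(c_T)/c_T$, and the left side of \eqref{eq:CZ} is $\frac12(\bar c-c_t)(c_T-\bar c-c_t)\le0$. All these controls therefore pass the test \eqref{eq:CZ}. In contrast, \eqref{eq:adj} and \eqref{eq:max} force $Y=1-c$ to be a martingale, which leaves only $c=q_0/T$. This control is optimal by Theorem~\ref{thm:suff}.
\end{example}

\begin{example}[The final selling rate]
Let $n=1$, $U=[0,b]$ with $b<\infty$, $g(t,x,0)=0$, and $f=ux-u^2/2-q^2-F$, where $F\ge0$ is a cost per unit of time. Let the price dynamics be arbitrary, subject to Assumptions~\ref{ass:1} and~\ref{ass:2}, and let $c$ be optimal. Waiting is never rewarded, so on $\{\tau<T\}$ Theorem~\ref{thm:trans} gives
\[
Y_\tau=X_\tau-z,\qquad z=\inf_{0<u\le b}\Big(\frac u2+\frac Fu\Big),
\]
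and $P_\tau=0$. Since $\tau$ is predictable, $\Ham_t(u,Y_t)-\Ham_t(0,Y_t)\to zu-u^2/2$ uniformly on $U$ as $t\uparrow\tau$. Thus, outside a null set of times,
\[
c_t\longrightarrow\min\{b,\sqrt{2F}\}\quad\text{as }t\uparrow\tau,\quad\text{on }\{\tau<T\}.
\]
This limit does not depend on the drift, volatility, jumps or price impact. If $F=0$, early liquidation always ends with zero speed.
\end{example}

\begin{example}[The Hamiltonian need not vanish]\label{ex:poisson}
Let $U=[0,\infty)$, $T=2$, $q_0=1$ and $g=0$. Let $X$ be a Poisson process of rate one with first jump time $\vartheta$. Fix $F>0$ and put $f=\varphi_1(x)-\frac12(u-\varphi_2(x))^2$. Here $\varphi_1,\varphi_2$ are smooth and bounded with bounded derivatives, and $(\varphi_1,\varphi_2)$ equals $(-F,1)$ at $x=0$ and $(F,0)$ for $x\ge1$. Compensating the first jump, we get for every admissible $\pi$
\[
J(\pi)\le F\,\E\big[(2-\vartheta)\one_{\vartheta\le\tau^\pi}-\tau^\pi\wedge\vartheta\big]
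=F\,\E\int_0^{\tau^\pi\wedge\vartheta}(1-t)\,dt\le F\,\E\int_0^{1\wedge\vartheta}(1-t)\,dt .
\]
Equality holds for $c_t=\one_{t<1\wedge\vartheta}$, which is therefore optimal.

On $\{\vartheta>1\}$ we have $\tau=1<T$. There \eqref{eq:max} forces $Y=0$ before $\tau$, and hence $Y_\tau=0$. Since $k_\tau(u)=-F-\frac12(u-1)^2$, the maximum in \eqref{eq:zero} equals $-F<0$. Moreover $\beta=1-\sqrt{1+2F}$ and $\bar\beta=1$, so
\[
\frac{Y_\tau-\beta}{\bar\beta-\beta}=1-\frac1{\sqrt{1+2F}} .
\]
As $F$ varies, $Y_\tau$ takes every interior position in the interval of Theorem~\ref{thm:trans}.
\end{example}

\begin{example}[Assumption~\ref{ass:1} alone is not enough for bounded rates]
Let $n=0$, $U=[0,1]$, $T=3$ and $q_0=2$. For $i\ge0$ let $A_i$ be an event of probability $2^{-i}$ determined by $W_{1+4^{-i}}-W_1$. Put $\vartheta=\inf\{1+4^{-i}:A_i\text{ occurs}\}$. This stopping time is independent of $\F_1$ and lies in $(1,2]$ by the Borel--Cantelli lemma. Also $\mathbb P(\vartheta\le1+z)\ge\sqrt z/2$ for $0\le z\le1$. Take
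\[
f=-u(1-t)^+,\qquad g=-4\sqrt{(t-\vartheta-1)^+},\qquad c=\one_{[0,1)}+\one_{[\vartheta,\vartheta+1)} .
\]
For an admissible $\pi$ let $z=Q^\pi_1-1\in[0,1]$. Compared with $c$, it saves at most $z$ in running cost. But $\tau^\pi\ge2+z$, so its expected terminal cost given $\F_1$ is at least $4\sqrt{z/2}\cdot\frac12\sqrt{z/2}=z$. Hence $c$ is optimal. An adjoint process would be a martingale. By \eqref{eq:max} and right-continuity it would satisfy $Y_0\le-1$ and $Y_1\ge0$, which is impossible.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}

Assumption~\ref{ass:1} is in force throughout, and $C$ denotes constants that do not depend on the small parameter. We have $|\mu(t,u,s)|\le\Xi(1+u)+K|x|$ and $\int_0^T\pi\le q_0$. The inequalities of Doob and Gronwall therefore give $\E[\sup_t|X^\pi_t|^2]\le C$. They also give
\begin{equation}\label{eq:stab}
\int_0^T|\pi_t-\pi'_t|\,dt\le\eps\ \text{ a.s.}\quad\Longrightarrow\quad\E\Big[\sup_t|S^\pi_t-S^{\pi'}_t|^2\Big]\le C\eps^2,
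\end{equation}
because changing the control alone changes the integrated drift by at most $\eps\sup_tL(X^{\pi'}_t)$.

Put $h_t(u)=\Ham_t(u,Y^0_t)$. Then
\begin{equation}\label{eq:h}
|h_t'(u)|\le\Theta+Ku,\qquad\Theta:=\sup_{t\le\tau}\big[(1+|P_t|)L(X_t)+|Y^0_t|\big]\in L^1 .
\end{equation}
A process $Y=Y^0+M$ is an adjoint process exactly when $M_t=\E_t[\eta]$ for an integrable $\F_\tau$-measurable $\eta$ that vanishes on $\{Q_\tau>0\}$, and
\begin{equation}\label{eq:hM}
h_t(u)-h_t(c_t)\le(u-c_t)M_t\quad\text{for all $u\in U$, a.e. on }\{t<\tau\}.
\end{equation}
The time $\tau$ is announced by $\tau_\delta\wedge(T-\delta)$ as $\delta\downarrow0$. Hence $S,P,Y^0$ and $M$ do not jump at $\tau$.

\begin{lemma}\label{lem:var}
Let $\pi^\eps$ be admissible, with $\int_0^T|\pi^\eps_t-c_t|\,dt\le C\eps$ a.s. Then
\[
J(\pi^\eps,\tau)-J(c,\tau)=\E\int_0^\tau\big[h_t(\pi^\eps_t)-h_t(c_t)\big]dt+o(\eps).
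\]
The same holds with $T$ in place of $\tau$, both here and in the definitions of $P,R,Y^0$.
\end{lemma}

\begin{proof}
Let $\Delta=S^{\pi^\eps}-S$ and $H_t(u,s)=\Ham(t,u,s,P_t,R_t,Y^0_t)$. Apply the product rule to $(P,Y^0)\cdot\Delta$. Both factors have square integrable suprema, so the stochastic integrals have mean zero. It follows that the remainder in the statement equals
\begin{align*}
&\E\big[g(\tau,S_\tau+\Delta_\tau)-g(\tau,S_\tau)-\partial_sg(\tau,S_\tau)\cdot\Delta_\tau\big]\\
&\quad+\E\int_0^\tau\big[H_t(\pi^\eps_t,S_t+\Delta_t)-H_t(\pi^\eps_t,S_t)-\partial_sH_t(c_t,S_t)\cdot\Delta_t\big]dt .
\end{align*}
By \eqref{eq:stab} and the Cauchy--Schwarz inequality, its absolute value is at most $C\eps\|Z_\eps\|_{L^2}$, where
\[
Z_\eps=\int_0^1\Big(|\partial_sg(\tau,S_\tau+z\Delta_\tau)-\partial_sg(\tau,S_\tau)|+\int_0^\tau|\partial_sH_t(\pi^\eps_t,S_t+z\Delta_t)-\partial_sH_t(c_t,S_t)|\,dt\Big)dz .
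\]
It suffices to show $Z_\eps\to0$ in $L^2$ along sequences with $\sum\eps<\infty$. Along such a sequence, $\sum|\pi^\eps_t-c_t|$ has a bounded time integral and $\sum\sup_t|\Delta_t|\in L^2$. Hence $\pi^\eps\to c$ a.e.\ and $\Delta\to0$ uniformly a.s. These two sums, together with the bounds $|\partial_sg|\le L$ and $|\partial_sH_t|\le L+K(u+|P_t|+\|R_t\|)$, provide the majorants for dominated convergence, first in $(t,z)$ and then in $\omega$.
\end{proof}

The next lemma says that the seller can postpone the terminal time at no cost by keeping a very small position.

\begin{lemma}\label{lem:wait}
If $c$ is optimal, then $J(\pi,\rho)\le J(c)$ for every admissible $\pi$ and every stopping time $\rho$ with $\tau^\pi\le\rho\le T$.
\end{lemma}

\begin{proof}
Fix $u_0\in U\setminus\{0\}$. Put $\varsigma=T\wedge\inf\{t:Q^\pi_t\le\delta\}$ and $\rho_\delta=T\wedge(\rho+\delta/u_0)$. The control $\pi^\delta=\pi\one_{[0,\varsigma)}+u_0\one_{[\rho,\rho_\delta)}$ is admissible and has terminal time $\rho_\delta$. It satisfies $\pi^\delta\le\pi+u_0$ and $\int|\pi^\delta-\pi|\le2\delta$. By \eqref{eq:stab}, the growth bounds, and the right-continuity of $g$ and $S^\pi$, we get $J(c)\ge J(\pi^\delta)\to J(\pi,\rho)$ as $\delta\downarrow0$.
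\end{proof}

\begin{lemma}\label{lem:mult}
Let $\ell\le\kappa$ be integrable random variables, and let $(j(v),\zeta(v))_{v\in\mathcal V}$ be a family in $\R\times L^\infty$, all on the same $\sigma$-field. Suppose that
\[
j+\E[\ell\zeta^+-\kappa\zeta^-]\le0
\]
for every finite convex combination $(j,\zeta)$ of members of the family. Then there is $\eta$ with $\ell\le\eta\le\kappa$ such that $j(v)+\E[\eta\zeta(v)]\le0$ for all $v\in\mathcal V$.
\end{lemma}

\begin{proof}
The order interval $[\ell,\kappa]$ is convex and weakly compact in $L^1$. So it suffices to treat finitely many $v^1,\dots,v^l$. Suppose the compact convex set
\[
\big\{(j(v^i)+\E[\eta\zeta(v^i)])_{i\le l}:\eta\in[\ell,\kappa]\big\}
\]
misses $(-\infty,0]^l$. Separation then gives a convex combination $(j,\zeta)$ with $j+\E[\eta\zeta]>0$ for all $\eta\in[\ell,\kappa]$. The choice $\eta=\ell\one_{\zeta\ge0}+\kappa\one_{\zeta<0}$ contradicts the hypothesis.
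\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By \eqref{eq:h}, $\int_0^\tau c_r|h'_r(c_r)|\,dr$ is integrable. Integrating $QY^0$ by parts shows that \eqref{eq:Y} is the same as $Y=Y^0+M$ with
\begin{equation}\label{eq:M}
M_t=\frac1{Q_t}\,\E_t\int_t^\tau c_rh'_r(c_r)\,dr .
\end{equation}

\textbf{Step 1: the maximum condition.} Fix a rational $u\ge0$ and an integer $m\ge u$, and put $v_r=\max\{u,c_r-m\}$. Then $|v-c|\le m$, and $v=u$ where $c\le m$. The maps
\[
r\mapsto v_r-c_r,\qquad r\mapsto\one_{r<\tau}\big(h_r(v_r)-h_r(c_r)\big)
\]
belong to $L^1(0,T;L^1(\Omega))$. Almost every $t<T$ is a Lebesgue point of both. Fix such a $t$, a number $\delta>0$, and $A\in\F_t$ with $A\subset\{Q_t>2\delta\}$. For $\eps<\delta/m$ put
\[
\varsigma=(t+\eps)\wedge\tau_\delta,\qquad\gamma=\int_t^\varsigma(v_r-c_r)\,dr .
\]
Let $\pi^\eps=c$ before $t$ and outside $A$. On $A$ let
\[
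\pi^\eps_r=v_r\quad(t\le r<\varsigma),\qquad\pi^\eps_r=\Big(1-\frac\gamma{Q_\varsigma}\Big)c_r\quad(r\ge\varsigma).
\]
On $A$ we have $|\gamma|\le m\eps<\delta\le Q_\varsigma$. The new inventory is thus positive up to $\varsigma$ and equals $(1-\gamma/Q_\varsigma)Q$ afterwards. Hence $\pi^\eps$ is admissible and $\tau^{\pi^\eps}=\tau$. Moreover $\int|\pi^\eps-c|\le2m\eps$, and $\pi^\eps$ is right-continuous if $c$ is. Optimality and Lemma~\ref{lem:var} give
\[
\E\Big[\one_A\int_t^\varsigma\big(h_r(v_r)-h_r(c_r)\big)dr\Big]+\E\Big[\one_A\int_\varsigma^\tau\big(h_r(\pi^\eps_r)-h_r(c_r)\big)dr\Big]\le o(\eps).
\]
Divide by $\eps$. On $A$ we have $\varsigma=t+\eps$ for all small $\eps$, a.s. By the choice of $t$, the first term tends to $\E[\one_A(h_t(v_t)-h_t(c_t))]$, and $\gamma/\eps\to v_t-c_t$ in probability on $A$. In the second term the quotient is dominated by $(m/\delta)\int_0^\tau c_r(\Theta+2Kc_r)\,dr$. Its limit is therefore
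\[
-\E\Big[\one_A\frac{v_t-c_t}{Q_t}\int_t^\tau c_rh'_r(c_r)\,dr\Big]=-\E[\one_A(v_t-c_t)M_t].
\]
Since $A$ and $\delta$ are arbitrary, $h_t(v_t)-h_t(c_t)\le(v_t-c_t)M_t$ a.s.\ on $\{t<\tau\}$. Letting $m\to\infty$ and using continuity in $u$, we obtain \eqref{eq:hM}.

\textbf{Step 2: the adjoint equation.} Where $c_t>0$ the maximum is interior, so
\begin{equation}\label{eq:foc}
c_th_t'(c_t)=c_tM_t\quad\text{a.e. on }\{t<\tau\}.
\end{equation}
Let $I_t=\E_t\int_0^\tau c_rh'_r(c_r)\,dr$. On $[0,\tau_\delta]$, \eqref{eq:M} and \eqref{eq:foc} give $d(QM)=dI-cM\,dt$. Since $dQ=-c\,dt$, this means $dM=dI/Q$. So $M$ stopped at $\tau_\delta$ is a local martingale. It is dominated by the uniformly integrable martingale $\delta^{-1}\E_{t\wedge\tau_\delta}\int_0^\tau c_r|h'_r(c_r)|\,dr$, and hence is a martingale.

\textbf{Step 3: the terminal value and uniqueness.} Suppose $\E[c^*]<\infty$. Since $\int_t^\tau c\le Q_t$, we have $|M_t|\le\E_t[\Theta+Kc^*]$. Thus, as $\delta\downarrow0$, $M_{\tau_\delta}$ is a uniformly integrable martingale. Its limit $\eta$ satisfies $M_t=\E_t[\eta]$ on $\{t<\tau\}$. On $\{Q_\tau>0\}$ we have $\tau_\delta=T$ for small $\delta$ and $M_T=0$, so $\eta=0$ there. This gives an adjoint process.

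Let $Y^0+\tilde M$ be any adjoint process. Then $\tilde M$ also satisfies \eqref{eq:foc}, and $Q_\tau\tilde M_\tau=0$. Hence, on $\{t<\tau\}$,
\[
Q_tM_t=\E_t\int_t^\tau c_r\tilde M_r\,dr=\E_t[(Q_t-Q_\tau)\tilde M_\tau]=Q_t\tilde M_t .
\]
Neither process jumps at $\tau$, so they coincide on $[0,\tau]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:compare}}]
The second inequality follows from \eqref{eq:max} and right-continuity. For the first, work on $\{Q_t>3\delta\}$, with $\bar c\theta<\delta$ and $t+\theta<T$. We construct a control $\hat c^\theta$ that has the same terminal time as $c^\theta$ but no spike. It equals $c$ until
\[
\varsigma=(t+\theta)\wedge\inf\{r\ge t:Q_r=Q_t-\delta\}.
\]

If $\varsigma<t+\theta$, it continues as $(Q_\varsigma/Q^{c^\theta}_\varsigma)\,c^\theta$. This factor lies in $(0,1]$, and this case occurs only if $\theta c^*\ge\delta$.

If $\varsigma=t+\theta$, then $-\delta\le\gamma_\theta<\delta$. In this case $\hat c^\theta$ equals $c$ until $\tau_{2\delta}$, equals $(1+\gamma_\theta/\delta)c$ on $[\tau_{2\delta},\tau_\delta)$, and equals $c^\theta$ afterwards. Both inventories are positive up to $\tau_\delta$, and from time $t+\theta$ on
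\[
Q^{c^\theta}-Q^{\hat c^\theta}=-\gamma_\theta\psi,\qquad\psi_r=\min\{1,(Q_r-\delta)^+/\delta\}.
\]

In both cases $\hat c^\theta$ is admissible and right-continuous, and the two controls end together. Both rates are at most $2(\bar c+c^*)$, and $\int|c^\theta-\hat c^\theta|\le C\theta(1+c^*)$. Therefore
\[
\theta^{-1}|\Pi(c^\theta)-\Pi(\hat c^\theta)|\le C(\Xi+c^*)(1+c^*)\in L^1 .
\]
Almost surely the second case occurs for all small $\theta$, and $\gamma_\theta/\theta\to\bar c-c_t$. So $\theta^{-1}(\Pi(c^\theta)-\Pi(\hat c^\theta))$ converges a.s.\ to
\[
f(t,\bar c,Q_t)-f(t,c_t,Q_t)-(\bar c-c_t)\Big[\psi_\tau\partial_qg(\tau,Q_\tau)+\int_t^\tau\psi_r\lambda_r\,dr+\frac1\delta\int_{\tau_{2\delta}}^{\tau_\delta}c_r\partial_uf(r,c_r,Q_r)\,dr\Big].
\]
By \eqref{eq:foc}, $c\,\partial_uf=cY$. Also $\psi_t=1$, $d\psi_r=-\delta^{-1}c_r\one_{[\tau_{2\delta},\tau_\delta)}(r)\,dr$, and $\psi_\tau\partial_qg=\psi_\tau Y_\tau$. Integrating $\psi Y$ by parts shows that the bracket has conditional expectation $Y_t$.

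Finally, $\hat c^\theta$ may be used on any $\F_t$-measurable subset of $\{Q_t>3\delta\}$, so optimality gives $\E_t[\Pi(\hat c^\theta)-\Pi(c)]\le0$ there. Conditional dominated convergence proves the claim on $\{Q_t>3\delta\}$. Let $\delta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trans}}]
Put $\tilde g(t,s)=g(t,x,q)-g(t,x,0)$. For admissible $\pi$ and stopping times $\varsigma\le\rho\le T$, Assumption~\ref{ass:2} gives
\begin{equation}\label{eq:dynkin}
J(\pi,\rho)-J(\pi,\varsigma)=\E\Big[\int_\varsigma^\rho k(t,\pi_t,S^\pi_t)\,dt+\tilde g(\rho,S^\pi_\rho)-\tilde g(\varsigma,S^\pi_\varsigma)\Big].
\end{equation}
Apply this and Lemma~\ref{lem:wait} with $\pi=c$, $\varsigma=\tau$ and $\rho=T\wedge(\tau+\eps\one_A)$, where $A\in\F_\tau$. Dividing by $\eps$ and letting $\eps\downarrow0$ gives $k_\tau(0)\le0$ on $\{\tau<T\}$.

As $t\uparrow\tau$ we have $(S_t,P_t,Y^0_t)\to(S_\tau,\partial_xg(\tau,S_\tau),Y^0_\tau)$. On $\{Q_\tau=0\}$ it follows that $h'_t\to k'_\tau-Y^0_\tau$ uniformly on $[0,c^*]$. Hence
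\begin{equation}\label{eq:left}
h_t(u)-h_t(0)=k_\tau(u)-k_\tau(0)-uY^0_\tau+u\,o(1)\quad\text{as $t\uparrow\tau$, uniformly in }u\in[0,c^*].
\end{equation}
Let $\chi=1$ if waiting is never rewarded, and $\chi=0$ otherwise. Define integrable random variables $\kappa_0=\Theta+Kc^*$ and
\[
\kappa=\begin{cases}\one_{Q_\tau=0}\,\kappa_0&\text{if }\chi=0,\\ \one_{Q_\tau=0}\min\{\kappa_0,\beta-Y^0_\tau\}&\text{if }\chi=1.\end{cases}
\]
For an $\F_\tau$-measurable $w$ with finitely many values in $U\setminus\{0\}$, put
\[
\ell_w=\one_{\tau<T}\big(k_\tau(w)/w-Y^0_\tau\big)\in L^1 .
\]
Let $\mathcal V$ be the set of progressively measurable $U$-valued $v$ such that $v-c$ is bounded and vanishes on $[\tau_\delta,T]$ for some $\delta>0$. These processes need not be admissible. Define
\begin{equation}\label{eq:jz}
j(v)=\E\int_0^\tau\big(h_t(v_t)-h_t(c_t)\big)dt,\qquad\zeta(v)=\int_0^\tau(c_t-v_t)\,dt .
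\end{equation}
Steps 1 and 2 prove that every finite convex combination $(j,\zeta)=\sum_i\alpha_i(j(v^i),\zeta(v^i))$ satisfies
\begin{equation}\label{eq:key}
j+\E[\ell_w\zeta^+-\kappa\zeta^-]\le0 .
\end{equation}

\textbf{Step 1: a variation and its repair.} Choose one $\delta$ that works for all the $v^i$. Divide $[0,T]$ into $m$ equal intervals. In each of them, use the $v^i$ on disjoint subintervals of relative lengths $\eps\alpha_i$, and use $c$ on the rest. Call the result $\tilde\pi$. Then $\int|\tilde\pi-c|\le C\eps$ a.s. As $m\to\infty$, the indicator of the set where $v^i$ is used converges weak$^*$ in $L^\infty(0,T)$ to $\eps\alpha_i$. By dominated convergence we can choose $m=m(\eps)$ so large that
\[
\E\int_0^\tau\big(h_t(\tilde\pi_t)-h_t(c_t)\big)dt=\eps j+o(\eps),\qquad\zeta_\eps:=\frac1\eps\int_0^\tau(c_t-\tilde\pi_t)\,dt\to\zeta\ \text{ in }L^1 .
\]
Note that $|\zeta_\eps|\le C$. For small $\eps$, the inventory under $\tilde\pi$ is positive on $[0,\tau_\delta]$ and equals $Q+\eps\zeta_\eps$ afterwards. We repair a shortfall by stopping sales, and a surplus by selling it after $\tau$ at rate $w$. That is, we set
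\[
\varsigma_\eps=\tau\wedge\inf\{t\ge\tau_\delta:Q_t+\eps\zeta_\eps\le0\},\qquad\rho_\eps=T\wedge(\tau+\eps\zeta_\eps^+/w),
\]
\[
\pi^\eps=\tilde\pi\one_{[0,\varsigma_\eps)}+w\one_{[\tau,\rho_\eps)} .
\]
This control is admissible, and $\int|\pi^\eps-c|\le C\eps$. On $\{\varsigma_\eps<\tau\}$ its terminal time is $\varsigma_\eps$, and $\rho_\eps=\tau$. Elsewhere its terminal time is $\rho_\eps$. Write $S^\eps$ for its state. Using \eqref{eq:stab}, pass to a sequence $\eps\downarrow0$ along which $\zeta_\eps\to\zeta$ and $\sup_t|S^\eps_t-S_t|\to0$ a.s. The cancelled volume satisfies
\begin{equation}\label{eq:vol}
\frac1\eps\int_{\varsigma_\eps}^\tau c_t\,dt=\frac{(Q_\tau+\eps\zeta_\eps)^-}\eps\le C,\qquad\text{and it tends a.s. to }\one_{Q_\tau=0}\,\zeta^- .
\end{equation}

\textbf{Step 2: the cost of the repair.} We have
\[
J(\pi^\eps,\rho_\eps)-\chi\,\E\int_{\varsigma_\eps}^\tau k(t,0,S^\eps_t)\,dt\le J(c).
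\]
For $\chi=0$ this is Lemma~\ref{lem:wait}. For $\chi=1$ the left side equals $J(\pi^\eps)$, by \eqref{eq:dynkin}. Next, Lemma~\ref{lem:var} gives
\[
J(\pi^\eps,\tau)-J(c)=\eps j-\E\int_{\varsigma_\eps}^\tau\big(h_t(c_t)-h_t(0)\big)dt+o(\eps).
\]
Now apply \eqref{eq:dynkin} between $\tau$ and $\rho_\eps$. On $\{\tau=T\}$ there is no contribution. On $\{\tau<T\}$, the inventory is $\eps\zeta_\eps^+$ at time $\tau$, and it is zero at time $\rho_\eps$ for small $\eps$. There the integral divided by $\eps$ tends to $\zeta^+k_\tau(w)/w$, and the $\tilde g$ terms divided by $\eps$ tend to $-\zeta^+Y^0_\tau$. These quotients are bounded by $C\sup_tL(X^\eps_t)^2$, which is uniformly integrable by \eqref{eq:stab}. Hence
\[
J(\pi^\eps,\rho_\eps)-J(\pi^\eps,\tau)=\eps\,\E[\ell_w\zeta^+]+o(\eps).
\]
Combining the last three displays, we get
\[
j+\E[\ell_w\zeta^+]\le\limsup\E\Big[\frac1\eps\int_{\varsigma_\eps}^\tau D^\eps_t\,dt\Big],\qquad D^\eps_t=h_t(c_t)-h_t(0)+\chi\,k(t,0,S^\eps_t).
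\]
On $[\varsigma_\eps,\tau)$ the inventory in $S^\eps$ is zero, so $\chi k(t,0,S^\eps_t)\le0$. By \eqref{eq:h}, $D^\eps_t\le\kappa_0c_t$ a.e.\ there. With \eqref{eq:vol}, this proves \eqref{eq:key} when $\chi=0$.

Let $\chi=1$, and fix a path with $Q_\tau=0$ and $\beta<\infty$. Then $\varsigma_\eps\to\tau$. We claim that for every $\iota>0$ and all small $\eps$,
\begin{equation}\label{eq:claim}
D^\eps_t\le(\beta-Y^0_\tau+\iota)\,c_t\quad\text{a.e. on }[\varsigma_\eps,\tau).
\end{equation}
If $k_\tau(0)=0$, this follows from \eqref{eq:left} and $k(t,0,S^\eps_t)\le0$. Otherwise $k_\tau(0)<0$, and $k(t,0,S^\eps_t)\to k_\tau(0)$ uniformly on $[\varsigma_\eps,\tau)$. For small $\eps$ we then have $D^\eps_t\le\kappa_0c_t+k_\tau(0)/2$. This gives \eqref{eq:claim} where $c_t\le u_1$, for some $u_1>0$ that does not depend on $\eps$. Where $c_t>u_1$, \eqref{eq:left} gives $D^\eps_t=k_\tau(c_t)-c_tY^0_\tau+o(1)$, and eventually $o(1)\le\iota u_1\le\iota c_t$. This proves \eqref{eq:claim}.

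Together with \eqref{eq:vol} and the bound $D^\eps\le\kappa_0c$, the claim gives
\[
\limsup\frac1\eps\int_{\varsigma_\eps}^\tau D^\eps_t\,dt\le\kappa\zeta^-\quad\text{a.s.}
\]
These quotients are bounded above by $C\kappa_0\in L^1$, so Fatou's lemma yields \eqref{eq:key}.

\textbf{Step 3: the multiplier.} Inequality \eqref{eq:key} remains true with $\kappa\vee\ell_w$ in place of $\kappa$. Lemma~\ref{lem:mult} gives an $\F_\tau$-measurable $\eta$ with $\ell_w\le\eta\le\kappa\vee\ell_w$. In particular $\eta=0$ on $\{Q_\tau>0\}$. With $M_t=\E_t[\eta]$, it satisfies
\begin{equation}\label{eq:vi}
j(v)+\E[\eta\zeta(v)]=\E\int_0^\tau\big[h_t(v_t)-h_t(c_t)-(v_t-c_t)M_t\big]dt\le0,\qquad v\in\mathcal V .
\end{equation}
Given $u\in U$, take $v=u$ on the set where $t<\tau_\delta$, $c_t\le m$ and the inequality in \eqref{eq:hM} fails for $u$. Take $v=c$ elsewhere. By \eqref{eq:vi} that set is null. Letting $\delta\downarrow0$ and $m\to\infty$, and letting $u$ run through a countable dense subset of $U$, we obtain \eqref{eq:hM}.

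Taking $u=0$ in \eqref{eq:hM} gives $M_t\le(h_t(c_t)-h_t(0))/c_t$ for a.e.\ $t<\tau$ with $c_t>0$. On $\{Q_\tau=0\}$ such times have positive measure in every left neighbourhood of $\tau$. Since $M_{\tau-}=\eta$, \eqref{eq:h} and \eqref{eq:left} give
\begin{equation}\label{eq:upper}
\eta\le\min\{\kappa_0,\ \bar\beta-Y^0_\tau\}\quad\text{on }\{Q_\tau=0\}.
\end{equation}

Finally, take a sequence dense in $U\setminus\{0\}$, and let $w_m$ maximize $k_\tau(u)/u$ among its first $m$ terms. Then $\ell_{w_m}\uparrow\one_{\tau<T}(\beta-Y^0_\tau)$. By \eqref{eq:upper}, the corresponding multipliers lie in the weakly compact interval $[\ell_{w_1},\kappa_0\one_{Q_\tau=0}]$. Let $\eta$ be a weak limit point. It satisfies \eqref{eq:vi}, and therefore \eqref{eq:hM} and \eqref{eq:upper}. It vanishes on $\{Q_\tau>0\}$, and $\eta\ge\one_{\tau<T}(\beta-Y^0_\tau)$.

If $\chi=1$, the bounds $\kappa\vee\ell_{w_m}$ also give $\eta\le\beta-Y^0_\tau$ on $\{\tau<T\}$ and $\eta\le(\beta-Y^0_\tau)^+$ on $\{\tau=T,Q_T=0\}$. The process $Y=Y^0+M$ has all the stated properties.
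\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:suff}}]
\textbf{Sufficiency.} Let $\pi$ be admissible and $\rho=\tau^\pi$. Integrating $YQ^\pi$ by parts gives
\[
J(\pi)=q_0Y_0+\E\Big[g(\rho,Q^\pi_\rho)-Q^\pi_\rho Y_\rho+\int_0^\rho\big(f(t,\pi_t,Q^\pi_t)-\pi_tY_t-Q^\pi_t\lambda_t\big)dt\Big]\le q_0Y_0+\E[V_\rho].
\]
The inequality uses $Q^\pi_\rho=0$ on $\{\rho<T\}$. For $\pi=c$ it is an equality. Indeed, by concavity, (i) and the identity $\lambda_t=\partial_qf(t,c_t,Q_t)$ show that $(c_t,Q_t)$ attains $\mathcal K_t$ for a.e.\ $t<\tau$. By (ii), $Q_T$ attains the maximum in $V_T$. Now (iii) gives $J(\pi)\le J(c)$.

\textbf{Necessity.} Let $c$ be optimal and let $V^0$ be a submartingale. For every admissible $\pi$,
\[
J(\pi,T)-J(\pi)=\E[V^0_T-V^0_{\tau^\pi}]\ge0 .
\]
With Lemma~\ref{lem:wait}, this shows that $c$ maximizes $J(\cdot,T)$ and that $\E[V^0_\tau]=\E[V^0_T]$.

Put $\lambda_t=\partial_qf(t,c_t,Q_t)$ on $[0,T]$, and define $Y^0,h,\Theta$ and \eqref{eq:jz} with $T$ in place of $\tau$. Let $\mathcal V$ now consist of all progressively measurable $U$-valued $v$ with $v-c$ bounded. For $v\in\mathcal V$, let $\pi^\eps$ be $c+\eps(v-c)$, stopped when its inventory vanishes. The cancelled volume is $(Q_T+\eps\zeta(v))^-\le C\eps$. By concavity, $h_t(u)-h_t(0)\le\Theta u$. So Lemma~\ref{lem:var} and concavity give
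\[
0\ge J(\pi^\eps,T)-J(c,T)\ge\eps j(v)-\E\big[\Theta\,(Q_T+\eps\zeta(v))^-\big]+o(\eps).
\]
Hence $j(v)\le\E[\Theta\one_{Q_T=0}\,\zeta(v)^-]$. The set $\mathcal V$ is convex, $j$ is concave and $\zeta$ is affine. Thus Lemma~\ref{lem:mult} applies with $\ell=0$ and $\kappa=\Theta\one_{Q_T=0}$.

As after \eqref{eq:vi}, the process $Y_t=Y^0_t+\E_t[\eta]$ satisfies the maximum condition, now on all of $[0,T]$. It also satisfies (ii). Therefore $(c_t,Q_t)$ attains $\mathcal K_t$ a.e.\ on $[0,T]$. So $\mathcal K$ is integrable and $\mathcal K_t\ge f(t,0,0)$, with equality a.e.\ after $\tau$. The maximum in $V_T$ is non-negative and vanishes on $\{Q_T=0\}$. It follows that $V-V^0$ is non-decreasing and is constant on $[\tau,T]$. Hence $\E[V_\rho]\le\E[V_T]=\E[V_\tau]$ for every stopping time $\rho\le T$, which is (iii).
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:trans}, the dependence of the terminal time on the control affects the terminal behaviour of the adjoint process and leaves the Hamiltonian condition in its usual form. For unrestricted non-negative rates this needs no hypothesis on the existence of limits, and Example~\ref{ex:limit} shows that such a hypothesis can fail. Example~\ref{ex:poisson} shows that the deterministic transversality condition does not carry over when waiting can be rewarded.

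We have not treated the existence of optimal controls, nor volatilities and jump sizes that depend directly on the selling rate. Other open questions are a sufficient condition in the presence of price impact, an exact formula for $Y_\tau$ in terms of the data when waiting can be rewarded, and the case of several inventories with constrained rates.

\end{document}
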